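# Distributed estimation under arbitrary communication noise: The optimal gap to the centralized estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distributed estimation of a vector parameter from linear observations in a fixed connected network. At each time, every agent transmits its current estimate and nothing else, and every link adds i.i.d. noise with a known law $\Phi$. The law $\Phi$ is arbitrary, and the observation noise is i.i.d. with a finite moment of some order $p>2$. We show that the smallest achievable mean square distance to the centralized least squares estimate is of order

$$\varepsilon_t=\inf_{\delta>0}\Big\{\delta^2+\frac1{t^2\omega(\delta)}\Big\},$$

where $\omega(\delta)$ is the largest squared Hellinger distance between $\Phi$ and its shifts by at most $\delta$. The lower bound holds for every estimator, at some time in every window $(t,2t]$. The upper bound is attained by an estimator that signals through small perturbations of its own estimates; it uses a tree code and is not computationally efficient. Consequently, centralized efficiency in the mean square sense is attainable if and only if the Fisher information $\mathcal I$ of $\Phi$ is infinite. The optimal distance is of order $\mathcal I^{-1/2}/t$ when $1\le\mathcal I<\infty$, $t^{-4/3}$ for uniform noise, and $t^{-2}$ when $\Phi$ has a singular component. With Gaussian observation noise and shared randomness, the same orders hold for the minimax excess mean square error over a sufficiently large ball.

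**Keywords:** Distributed estimation; consensus+innovations; heavy-tail noise; asymptotic efficiency; Fisher information; Hellinger distance; tree codes.

## 1 Introduction

We consider a network whose agents repeatedly observe noisy linear functions of a parameter $\boldsymbol\theta^*\in\mathbb R^M$ and exchange their current estimates over links with additive noise. This is the setting of consensus+innovations estimation. The natural benchmark is the least squares estimator of a fusion center that sees all observations.

In this paper, we ask how closely the agents can follow this benchmark, and which property of the communication noise decides the answer. Jakovetic, Vukovic, Bajovic, Sahu and Kar [1] showed that a nonlinearity in the consensus update preserves the $1/t$ decay of the asymptotic variance under heavy-tail communication noise. They also identified a tradeoff: the nonlinearity suppresses noise but discards information. Their analysis leaves open which part of the resulting loss is due to the algorithm and which part is unavoidable.

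We determine the order of the unavoidable loss for every noise law $\Phi$. We assume a fixed connected network, i.i.d. link noise whose law is known to the agents, and i.i.d. observation noise with a moment of order $p>2$. The agents may use arbitrary memory and computation. The answer is the quantity $\varepsilon_t$ above, for the following reason. If all estimates stay within $\delta$ of the centralized one, a received estimate differs from the receiver's own by $O(\delta)$. Detecting such a difference takes about $1/\omega(\delta)$ transmissions. Meanwhile, the centralized estimate moves by a squared distance of about $1/(t^2\omega(\delta))$. Theorems 1 and 2 show that the balance of these two terms cannot be beaten and can be attained. In particular, noisy links rule out mean square efficiency exactly when $\Phi$ has finite Fisher information. Heavy tails, asymmetry and the absence of a mean are not obstacles.

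We next relate these results to earlier work. The linear estimator of [2] is asymptotically normal under finite-variance communication noise. Without communication noise, mixed time scale estimators attain the centralized covariance [3, 4]. Reference [3] states that noisy or quantized links always raise the asymptotic variance above the centralized one, in a discussion of linear recursions. For general estimators and mean square error, we prove this statement when $\mathcal I<\infty$ and show that it fails when $\mathcal I=\infty$. References [5, 6] extend [1] to heavy-tail observation noise and study mean square rates and the role of topology, and [5] notes that the resulting estimator is not efficient in general. These works analyze particular recursions. To our knowledge, the optimal order over all estimators has not been determined before.

Converse bounds over noisy networks are known when the transmitted signal is designed separately from the estimate, e.g., for function computation [7] and for state estimation under a power constraint [8]. In our model the estimate is itself the signal, so improving it also weakens the communication. A related tension limits the speed of social learning [9, 10].

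Our proofs use several known ideas. Hellinger moduli determine rates in classical estimation problems [11], and Lemma 3 is a variant of the Hellinger process bounds in [12, Chapter V]. The proposed estimator uses zooming quantizers [13] and Schulman's tree codes [14], which have been applied to networks in [15]; their use for tracking follows the anytime viewpoint of [16]. The new difficulty is that the code must be superimposed on a moving estimate that the receiver does not know, through a noise law with no regularity. We resolve it by making the estimate a function of the encoded message and decoding the two jointly.

**Paper organization.** Section 2 gives the model and the estimator. Section 3 proves the lower bound, the upper bound and the efficiency criterion. Section 4 evaluates them on examples, and Section 5 concludes. Auxiliary results are in the Supplementary material.

**Notation.** Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The first coordinate vector is $\mathbf e_1$. For probability laws $\mu,\mu'$, we write $\rho(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$ for their affinity and $\mathrm{TV}(\mu,\mu')$ for their total variation distance. The Hellinger distance $\sqrt{1-\rho}$ is a metric, $\rho$ is multiplicative over products, and $\mathrm{TV}\le\sqrt{2(1-\rho)}$. The symbols $c,C$ denote positive constants that may change from line to line. They depend only on the graph, the observation vectors, $p$ and the observation noise law, and **never on $\Phi$ or $\boldsymbol\theta^*$**. The symbol $\asymp$ denotes equality up to factors that may depend on $\Phi$.

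## 2 Model and Algorithm

Subsection 2.1 defines the model and the quantity $\varepsilon_t$. Subsection 2.2 constructs the estimator.

### 2.1 Problem model

The agents form a graph $G=(V,E)$ with $V=\{1,\dots,N\}$. Agent $i$ has neighborhood $\Omega_i$ and degree $d_i$. At time $t=1,2,\dots$, it observes $z_i^t$, forms an estimate $\mathbf x_i^t\in\mathbb R^M$, and then receives $\mathbf y_{ij}^t$ from each $j\in\Omega_i$, where

$$z_i^t=\mathbf h_i^\top\boldsymbol\theta^*+n_i^t,\qquad \mathbf y_{ij}^t=\mathbf x_j^t+\boldsymbol\xi_{ij}^t. \tag{1}$$

**Assumption 1 (Network).** The graph is fixed, undirected and connected, and $N\ge2$.

**Assumption 2 (Observations).** The vectors $\mathbf h_i$ are nonzero and $\boldsymbol\Gamma=\sum_i\mathbf h_i\mathbf h_i^\top$ is invertible. The $n_i^t$ are i.i.d. over agents and time, with mean zero, variance $\sigma_{\rm obs}^2>0$, and $\mathbb E|n_i^t|^p<\infty$ for some $p>2$.

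**Assumption 3 (Communication noise).** The entries of all the $\boldsymbol\xi_{ij}^t$ are i.i.d. with an arbitrary law $\Phi$ on $\mathbb R$, and are independent of the observation noise.

An *estimator* is any family of measurable rules that compute $\mathbf x_i^t$ from

$$(z_i^s)_{s\le t},\qquad(\mathbf y_{ij}^s)_{j\in\Omega_i,\,s<t},\qquad U,$$

where $U$ is a shared random seed independent of the noises. The rules and the law of $U$ may depend on the whole model except $\boldsymbol\theta^*$. This class contains the recursion of [1], with any nonlinearity and any gains.

With $\bar z_i^t=t^{-1}\sum_{s\le t}z_i^s$, the centralized estimate and the *gap* of an estimator are

$$\mathbf x_{\rm c}^t=\boldsymbol\Gamma^{-1}\sum_{i}\mathbf h_i\bar z_i^t,\qquad D_t=\max_i\mathbb E\|\mathbf x_i^t-\mathbf x_{\rm c}^t\|^2.$$

The covariance of $\mathbf x_{\rm c}^t$ is $\sigma^2_{\rm obs}\boldsymbol\Gamma^{-1}/t$. We call an estimator *mean square efficient* if $tD_t\to0$ for every $\boldsymbol\theta^*$.

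Let $\Phi_a$ be the shift of $\Phi$ by $a$, and define

$$H(a)=\sqrt{1-\rho(\Phi,\Phi_a)},\qquad \omega(\delta)=\sup_{|a|\le\delta}H(a)^2,\qquad \varepsilon_t=\inf_{\delta>0}\Big\{\delta^2+\frac1{t^2\omega(\delta)}\Big\}. \tag{2}$$

The Fisher information is $\mathcal I=\int (f')^2/f$ if $\Phi$ has an absolutely continuous density $f$, and $\mathcal I=\infty$ otherwise. The next lemma is proved in Supplementary material B.

**Lemma 1.** *For every $\Phi$:*

1. *$H$ is even and subadditive, $0<\omega(\delta)\le1$, and $H(a)^2\le2\omega(\delta)(1+a^2/\delta^2)$ for all $a\in\mathbb R$ and $\delta>0$;*
2. *$H(a)^2/a^2\le\mathcal I/8$ for $a\neq0$, and $H(a)^2/a^2\to\mathcal I/8$ as $a\to0$;*
3. *$\varepsilon_t$ is nonincreasing, $t^2\varepsilon_t$ is nondecreasing, and $t^2\varepsilon_t\ge1$;*
4. *$t\varepsilon_t\ge\sqrt{32/\mathcal I}$ and $t\varepsilon_t\to\sqrt{32/\mathcal I}$, where $1/\infty=0$.*

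### 2.2 Proposed algorithm

Time is divided into blocks. In each block, an agent updates quantized copies of all $N$ running averages $\bar z_\ell$ and outputs the least squares estimate built from these copies. It adds a small pulse whose position encodes the updates.

**Constants.** Choose $\nu\in(0,1]$ with $(1+\nu)^N\le p/2$, and an integer $\Lambda\ge4^{1+1/\nu}$. Let

$$\mathcal A=\{*\}\cup\{-\Lambda,\dots,\Lambda\},\qquad\mathcal S=\mathcal A^N,\qquad L=2\ln\big(|\mathcal S|(4\Lambda)^p\big).$$

Fix a tree code $T$ that maps finite strings over $\mathcal S$ to labels in $\{1,\dots,q\}$, with $q\ge3$ (Supplementary material A). None of these objects depends on $\Phi$.

**Blocks.** Starting from an integer $t_1\ge q$, set

$$\delta_b=\sqrt{\varepsilon_{t_b}},\qquad m_b=\min\big\{\lfloor t_b/q\rfloor,\ \lceil16Lt_b^2\delta_b^2\rceil\big\},\qquad t_{b+1}=t_b+qm_b. \tag{3}$$

Block $b$ consists of the times $t_b<t\le t_{b+1}$. It is divided into $q$ slots of length $m_b$.

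**Lemma 2.** *We have $t_{b+1}\le2t_b$, $\delta_b/2\le\delta_{b+1}\le\delta_b$, and $t_{b+1}-t_b\le Ct_b^2\delta_b^2$. If $t_1$ is large enough, depending on $\Phi$, there are amplitudes $A_b\in\mathbb R$ such that*

$$m_bH(A_b)^2\ge4L,\qquad A_b^2\le C\big(\varepsilon_{t_b}+t_b\varepsilon_{t_b}^2\big). \tag{4}$$

*Proof.* The first three claims follow from (3) and Lemma 1(3). Write $t=t_b$.

Suppose that $m_b=\lceil16Lt^2\varepsilon_t\rceil$. By (2), some $\delta$ has $\delta^2\le2\varepsilon_t$ and $\omega(\delta)\ge1/(2t^2\varepsilon_t)$. Choose $|A_b|\le\delta$ with $H(A_b)^2\ge\omega(\delta)/2$. Then (4) holds.

If $\mathcal I=\infty$, then $t\varepsilon_t\to0$, so only this case occurs once $t_1$ is large. In the remaining case, $\mathcal I<\infty$ and $m_b=\lfloor t/q\rfloor\ge t/(2q)$. Take $A_b^2=128qL/(\mathcal It)$. For large $t_1$, Lemma 1(2) gives $H(A_b)^2\ge\mathcal IA_b^2/16=8qL/t$. Lemma 1(4) gives $A_b^2\le4qLt\varepsilon_t^2$. □

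**Trackers.** A tracker converts real inputs $w_1,w_2,\dots$ into symbols from $\mathcal A$. It keeps a value $v_b$ and a range $r_b$, starting from $v_0=0$ and $r_1=\delta_1$. Step $b$ is as follows.

- If $|w_b-v_{b-1}|>r_b$, it emits $*$ and sets $v_b=v_{b-1}$ and $r_{b+1}=\Lambda r_b$.
- Otherwise, it emits an integer $e$ nearest to $\Lambda(w_b-v_{b-1})/r_b$, and sets $v_b=v_{b-1}+er_b/\Lambda$ and $r_{b+1}=\max\{r_b/\Lambda,\delta_{b+1}\}$.

The values and ranges are functions of the symbols alone. For every symbol string,

$$r_b\ge\delta_b,\qquad r_{b+1}\le\Lambda r_b,\qquad|v_b-v_{b-1}|\le r_b. \tag{5}$$

**Estimates.** Agent $i$ runs one tracker for each source $\ell\in V$, with values $v_{i,\ell,b}$. For $\ell\ne i$, it fixes a neighbor $j(i,\ell)$ that is one step closer to $\ell$. It performs step $b$ of all its trackers just before block $b$, with the following inputs.

- For $\ell=i$, the input is $\bar z_i^{t_b}$.
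- For $\ell\neq i$, the input is agent $i$'s decoded version of $v_{j(i,\ell),\ell,b-1}$, or zero if $b=1$.

The $N$ emitted symbols form a letter $s_{i,b}\in\mathcal S$. During block $b$, the agent outputs, and hence transmits,

$$\mathbf x_i^t=\boldsymbol\Gamma^{-1}\sum_{\ell}\mathbf h_\ell v_{i,\ell,b}+A_b\,\mathbf e_1\,\mathbb 1\{t\text{ lies in slot }T(s_{i,1},\dots,s_{i,b})\}. \tag{6}$$

For $t\le t_1$, it outputs zero.

**Decoding.** Consider a link from $j$ to $i$. Let $Y_u$ collect the first coordinates of the vectors received on it during block $u$. Each string $s\in\mathcal S^b$ determines, through (6), a candidate for everything that $j$ transmitted in blocks $1,\dots,b$. It therefore determines a candidate law for $Y_u$, which is a product of shifts of $\Phi$ and depends only on $s_1,\dots,s_u$. Let $f_u(\cdot\,;s)$ be its density with respect to the sum of the finitely many candidate laws.

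After block $b$, agent $i$ selects a string that maximizes $\prod_{u\le b}f_u(Y_u;s)$, breaking ties lexicographically. The tracker values computed from this string are its decoded versions of the $v_{j,\ell,b}$.

## 3 Main results

Subsection 3.1 proves the lower bound, and Subsection 3.2 proves that (6) attains it. Subsection 3.3 derives the consequences for efficiency and mean square error.

### 3.1 Lower bound

**Theorem 1 (Lower bound).** *Let Assumptions 1–3 hold. For every $\Phi$, every estimator, every $\boldsymbol\theta^*$ and every $t\ge1$,*

$$\max_{t<s\le2t}D_s\ge c\min\{\varepsilon_t,1/t\}.$$

*The same holds when $\boldsymbol\theta^*$ is random, independent of the noises and of $U$, and the expectation in $D_s$ includes $\boldsymbol\theta^*$.*

Since $t\varepsilon_t$ is bounded, the right side is of order $\varepsilon_t$ for each fixed $\Phi$. If $\mathcal I\geq1$, it is at least $c\varepsilon_t$ for all large $t$.

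**Setting up the proof.** We compare the network with one in which a single agent is temporarily cut off and each of its neighbors receives its own estimate instead. A small gap makes the two networks hard to distinguish. The gap is known to be small only in the original network, so we need a comparison that takes expectations under one law only. The following lemma is proved in Supplementary material C.

**Lemma 3.** *Let $P$ and $Q$ be laws of a sequence $(X_0,\dots,X_n)$ in standard Borel spaces, with the same law of $X_0$ and with transition kernels $P_r$ and $Q_r$. Suppose that $1-\rho(P_r,Q_r)\le g_r$, where $g_r\geq0$ is a measurable function of $X_0,\dots,X_{r-1}$. Then, for every $\eta\in(0,1)$,*

$$\mathrm{TV}(P,Q)\le2\sqrt{2\eta}+\eta^{-1}\,\mathbb E_P\sum_{r=1}^ng_r.$$

*Proof of Theorem 1.*

**Step 1: Choice of a window.** There are constants $c_0>0$ and $p_0\in(0,1)$ such that a sum $S_m$ of $m$ independent observation noises satisfies

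$$\mathbb P(|S_m-w|\ge c_0\sqrt m)\ge p_0\quad\text{for all }m\ge1,\ w\in\mathbb R. \tag{7}$$

For large $m$, this follows from the central limit theorem. For the finitely many remaining $m$, it holds because $S_m$ is not constant.

Fix an agent $\ell$ and a neighbor $i$. Put

$$\eta=\frac{p_0^2}{128},\qquad\gamma=\frac{p_0\eta}{16d_\ell(M+4)},\qquad\delta^2=\frac{\varepsilon_t}2,\qquad m=\lceil\gamma\min\{t^2\varepsilon_t,t\}\rceil.$$

By (2), $1/(t^2\omega(\delta))\ge\varepsilon_t/2$. Hence

$$1\le m\le t,\qquad(m-1)\omega(\delta)\le2\gamma. \tag{8}$$

If $D_s>\delta^2$ for some $s\in(t,t+m]$, the claim holds. We therefore assume that $D_s\le\delta^2$ throughout this window.

**Step 2: The modified network.** Let $P$ be the law of the actual system. Under $Q$, the agents use the same rules, but at times $s=t+1,\dots,t+m-1$ each $j\in\Omega_\ell$ receives $\mathbf x_j^s+\boldsymbol\xi_{j\ell}^s$ in place of $\mathbf x_\ell^s+\boldsymbol\xi_{j\ell}^s$.

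Let $X_0$ consist of $\boldsymbol\theta^*$, $U$, all observations up to time $t+m$, and all link outputs up to time $t$. For $1\le r\le m-1$, let $X_r$ consist of the link outputs at time $t+r$. The variables $X_0,\dots,X_{r-1}$ determine all estimates at time $t+r$, and both kernels of $X_r$ are products of shifts of $\Phi$. By Lemma 1(1), we may apply Lemma 3 with

$$g_r=2\omega(\delta)\sum_{j\in\Omega_\ell}\Big(M+\frac{\|\mathbf x_\ell^{t+r}-\mathbf x_j^{t+r}\|^2}{\delta^2}\Big).$$

Under $P$, each squared difference has expectation at most $4\delta^2$. By (8), $\mathbb E_P\sum_r g_r\le4\gamma d_\ell(M+4)$. Our choices of $\eta$ and $\gamma$ then give $\mathrm{TV}(P,Q)\le p_0/2$.

**Step 3: The missed observations.** Let $S_m=\sum_{s=t+1}^{t+m}n_\ell^s$ and $\kappa_\ell=\mathbf h_\ell^\top\boldsymbol\Gamma^{-1}\mathbf h_\ell>0$. Under $Q$, the estimate $\mathbf x_i^{t+m}$ does not depend on the noises in this sum. Thus

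$$\mathbf h_\ell^\top(\mathbf x_{\rm c}^{t+m}-\mathbf x_i^{t+m})=\frac{\kappa_\ell S_m}{t+m}+W,$$

with $W$ independent of $S_m$ under $Q$. By (7), the left side has absolute value at least $\kappa_\ell c_0\sqrt m/(2t)$ with $Q$-probability at least $p_0$. This event is determined by $(X_0,\dots,X_{m-1})$, so its $P$-probability is at least $p_0/2$. Therefore

$$D_{t+m}\ge\frac{p_0\kappa_\ell^2c_0^2}{8\|\mathbf h_\ell\|^2}\,\frac m{t^2}\ge c\min\{\varepsilon_t,1/t\}.\qquad\square$$

### 3.2 Upper bound

**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold. For every $\Phi$ and every $R>0$, there is a finite time $t^\circ$, depending on the model and on $R$, such that estimator (6) satisfies*

$$D_t\le C(\varepsilon_t+t\varepsilon_t^2)\qquad\text{for all }t\ge t^\circ\text{ and }\|\boldsymbol\theta^*\|\le R.$$

The estimator does not depend on $R$ and uses no random seed. By Lemma 1(4), the bound gives $\limsup_t D_t/\varepsilon_t\le C(1+\mathcal I^{-1/2})$. Theorems 1 and 2 therefore identify the optimal order for every $\Phi$, with constants that are uniform over all laws having $\mathcal I\ge1$.

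**Setting up the proof.** The inputs of a tracker contain earlier decoding errors, and the strings sent in the two directions of a link influence each other. We therefore need a pathwise bound for the tracker, and a decoding bound that allows the transmitted string to be chosen adaptively.

**Lemma 4.** *For any tracker inputs, set $w_0=0$ and*

$$K_b=1+\max_{1\le k\le b}2^{-(b-k)}\frac{|w_k-w_{k-1}|}{\delta_k}.$$

*Then $\max\{|w_b-v_b|,\,r_{b+1}\}\le9\Lambda K_b^{1+\nu}\delta_b$.*

*Proof.* For $k\le b$, we have $\delta_k\le2^{b-k}\delta_b$ and $K_k\le2^{b-k}K_b$. Together with the definition of $K_b$, this gives

$$|w_k-w_{k-1}|\le4^{b-k}K_b\delta_b,\qquad K_k^{1+\nu}\delta_k\le8^{b-k}K_b^{1+\nu}\delta_b. \tag{9}$$

Also, whenever step $u$ emits an integer,

$$|w_u-v_u|\le r_u/(2\Lambda)\le r_{u+1}/2. \tag{10}$$

Suppose first that step $b$ emits $*$, and let $k$ be the first step of the current run of $*$'s. Then $v_b=v_{k-1}$ and $r_b=\Lambda^{b-k}r_k$. Moreover, $|w_{k-1}-v_{k-1}|\le r_k/2$, by (10) or by the initialization. With $B=\sum_{u=k}^b|w_u-w_{u-1}|$, we obtain

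$$r_b<|w_b-v_b|\le r_b/2+B.$$

Hence both $r_b$ and $|w_b-v_b|$ are at most $2B$, and $2B\le3\cdot4^{b-k}K_b\delta_b$ by (9). Since $r_b\ge\Lambda^{b-k}\delta_b$, it follows that $(\Lambda/4)^{b-k}\le3K_b$. The choice of $\Lambda$ gives $4^{b-k}\le(3K_b)^\nu$. Thus $2B\le9K_b^{1+\nu}\delta_b$, and the claim follows from $r_{b+1}=\Lambda r_b$.

Suppose next that step $b$ emits an integer. If no $*$ has occurred, then $r_{b+1}=\delta_{b+1}$. Otherwise, let $k<b$ be the last step that emitted $*$. Then

$$r_{b+1}=\max\{\Lambda^{-(b-k)}r_{k+1},\,\delta_{b+1}\}.$$

The first case, (9) and $\Lambda\ge8$ give the bound on $r_{b+1}$. The bound on $|w_b-v_b|$ follows from (10). □

Let $\mathcal F_u$ be the $\sigma$-algebra generated by all observation noises and by the communication noises up to time $t_u$.

**Lemma 5.** *Fix a link. Let $E_{k,b}$ be the event that the string decoded after block $b$ first differs from the transmitted string at position $k\le b$. Then*

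$$\mathbb P(E_{k,b}\mid\mathcal F_k)\le(4\Lambda)^{-p(b-k+1)}.$$

*Proof.* Consider two strings with different labels in block $u$. Let $\Delta$ be the difference between the first coordinates of their least squares terms in (6). Since $q\geq3$, some slot contains neither pulse, and there the two signals differ by $\Delta$. In the pulse slot of the first string, they differ by $\Delta+A_u$. By Lemma 1(1),

$$H(A_u)\le H(\Delta)+H(\Delta+A_u).$$

So, whatever $\Delta$ is, in one of these two slots the squared Hellinger distance per sample is at least $H(A_u)^2/4$. By (4), the two candidate laws of $Y_u$ have affinity at most

$$\big(1-H(A_u)^2/4\big)^{m_u}\le e^{-L}. \tag{11}$$

Let $s$ be the transmitted string. Its letter $s_u$ is $\mathcal F_u$-measurable. Given $\mathcal F_u$, the vector $Y_u$ has density $f_u(\cdot\,;s)$, so $f_u(Y_u;s)>0$ almost surely.

Fix a word $(s'_k,\dots,s'_b)$ and let $s'=(s_1,\dots,s_{k-1},s'_k,\dots,s'_b)$. Let $\chi_u$ indicate that $s$ and $s'$ have different labels in block $u$, and put

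$$Z_u=\sqrt{f_u(Y_u;s')/f_u(Y_u;s)}.$$

Then $\chi_u$ is $\mathcal F_u$-measurable and $Z_u$ is $\mathcal F_{u+1}$-measurable. By (11), $\mathbb E[e^{L\chi_u}Z_u\mid\mathcal F_u]\le1$. Consequently,

$$\mathbb E\Big[\prod_{u=k}^be^{L\chi_u}Z_u\,\Big|\,\mathcal F_k\Big]\le1.$$

If $s'_k\ne s_k$ and the decoder selects $s'$, then $\prod_{u=k}^bZ_u\ge1$, and the tree code guarantees $\sum_{u=k}^b\chi_u\ge(b-k+1)/2$. By Markov's inequality, this event has conditional probability at most $e^{-L(b-k+1)/2}$. Summing over the $|\mathcal S|^{b-k+1}$ words and using the definition of $L$ proves the lemma. □

*Proof of Theorem 2.* Fix $R$. We write $X_b=O_{p'}(\delta_b)$ if the numbers

$$\alpha_b=\sup_{\|\boldsymbol\theta^*\|\le R}\|X_b\|_{p'}/\delta_b$$

are all finite and $\limsup_b\alpha_b\le C$, with $C$ independent of $\Phi$ and $R$. In that case,

$$\limsup_b\sum_{k\le b}2^{-(b-k)}\alpha_k\le2C. \tag{12}$$

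Since $\delta_{b-1}\le2\delta_b$, we also have $X_{b-1}=O_{p'}(\delta_b)$.

**Step 1: Motion of the running averages.** For $1\le m\le t$,

$$\bar z_\ell^{t+m}-\bar z_\ell^t=\frac1{t+m}\sum_{s=t+1}^{t+m}n_\ell^s-\frac m{t(t+m)}\sum_{s=1}^tn_\ell^s.$$

By the Marcinkiewicz–Zygmund inequality, this has $L^p$ norm at most $C\sqrt m/t$. Lemma 2 then gives

$$\|\bar z_\ell^t-\bar z_\ell^{t_b}\|_p\le C\delta_b\qquad\text{for }t_b\le t\le t_{b+1}. \tag{13}$$

Fix a source $\ell$ and put $\zeta_0=0$ and $\zeta_b=\bar z_\ell^{t_b}$. Then $\zeta_b-\zeta_{b-1}=O_p(\delta_b)$.

**Step 2: One hop.** Consider a tracker for source $\ell$ whose inputs satisfy $w_b-\zeta_b=O_{p'}(\delta_b)$, where $p'\le p$ and $p''=p'/(1+\nu)\ge2$. By Step 1, $w_b-w_{b-1}=O_{p'}(\delta_b)$. Bounding the maximum in $K_b$ by a sum and using (12), we get $K_b\delta_b=O_{p'}(\delta_b)$. Lemma 4 now yields

$$v_b-\zeta_b=O_{p''}(\delta_b),\qquad r_b=O_{p''}(\delta_b). \tag{14}$$

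Let $\hat v_b$ be a neighbor's decoded version of $v_b$. On $E_{k,b}$, the true and decoded trackers have the same $v_{k-1}$ and $r_k$. By (5),

$$|\hat v_b-v_b|\le2\sum_{u=k}^b\Lambda^{u-k}r_k\le4\Lambda^{b-k}r_k.$$

The range $r_k$ is $\mathcal F_k$-measurable and $p''\le p$. Lemma 5 therefore gives

$$\big\|(\hat v_b-v_b)\mathbb 1_{E_{k,b}}\big\|_{p''}\le4^{-(b-k)}\|r_k\|_{p''}.$$

Outside these events, $\hat v_b=v_b$. Summing over $k$ and using $\delta_k\le2^{b-k}\delta_b$, we obtain

$$\frac{\|\hat v_b-v_b\|_{p''}}{\delta_b}\le\sum_{k\le b}2^{-(b-k)}\frac{\|r_k\|_{p''}}{\delta_k}.$$

By (12) and (14), $\hat v_b-\zeta_b=O_{p''}(\delta_b)$. The input at the next hop is $\hat v_{b-1}$, and Step 1 gives $\hat v_{b-1}-\zeta_b=O_{p''}(\delta_b)$.

**Step 3: The whole network.** At agent $\ell$, the input equals $\zeta_b$, so Step 2 applies with $p'=p$. We proceed by induction on the distance from $\ell$. Any agent is reached after at most $N$ applications of Step 2, and $p/(1+\nu)^N\ge2$. Hence

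$$v_{i,\ell,b}-\bar z_\ell^{t_b}=O_2(\delta_b)\qquad\text{for all }i,\ell.$$

Combining this with (4), (6) and (13), for all large $b$ and all $t$ in block $b$ we get

$$D_t\le C(\delta_b^2+A_b^2)\le C\big(\varepsilon_{t_b}+t_b\varepsilon_{t_b}^2\big).$$

Finally, $t_b\le t\le2t_b$, so $\varepsilon_{t_b}\le4\varepsilon_t$ by Lemma 1(3). □

### 3.3 Asymptotic efficiency

Theorems 1 and 2 and Lemma 1(4) give the following dichotomy.

**Corollary 1 (Efficiency criterion).** *Let Assumptions 1–3 hold. A mean square efficient estimator exists if and only if $\mathcal I=\infty$. More precisely, for every $\boldsymbol\theta^*$:*

1. *If $\mathcal I=\infty$, estimator (6) has $tD_t\to0$. Hence, for every $i$,*
$$\sqrt t(\mathbf x_i^t-\boldsymbol\theta^*)\Rightarrow\mathcal N(\mathbf 0,\sigma_{\rm obs}^2\boldsymbol\Gamma^{-1}),\qquad t\,\mathbb E\|\mathbf x_i^t-\boldsymbol\theta^*\|^2\to\sigma^2_{\rm obs}\operatorname{Tr}(\boldsymbol\Gamma^{-1}).$$
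2. *If $\mathcal I<\infty$, every estimator has $\limsup_t tD_t\ge c\min\{1,\mathcal I^{-1/2}\}$, while estimator (6) has $\limsup_t tD_t\le C(\mathcal I^{-1/2}+\mathcal I^{-1})$.*

The impossibility statement concerns second moments. It makes no claim about the limiting distribution alone, which does not register rare large transmissions.

For Gaussian observation noise, $\mathbf x_{\rm c}^t$ attains the Cramér–Rao bound. We next show that the gap then also determines the *excess risk*

$$\mathcal E_t(\boldsymbol\theta^*)=\max_i\mathbb E\|\mathbf x_i^t-\boldsymbol\theta^*\|^2-\sigma^2_{\rm obs}\operatorname{Tr}(\boldsymbol\Gamma^{-1})/t.$$

**Theorem 3 (Excess risk).** *Let Assumptions 1–3 hold, with Gaussian observation noise.*

1. *For every estimator, every ball $\mathcal B\subset\mathbb R^M$ of radius $R$, and every $t\ge1$,*
$$\max_{t<s\le2t}\ \sup_{\boldsymbol\theta^*\in\mathcal B}\mathcal E_s(\boldsymbol\theta^*)\ge c\min\{\varepsilon_t,1/t\}-\frac C{R^2t^2}.$$
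2. *There is an estimator with a shared seed such that, on every ball, $\sup_{\boldsymbol\theta^*}\mathcal E_t(\boldsymbol\theta^*)\le C(\varepsilon_t+t\varepsilon_t^2)$ for all sufficiently large $t$.*

Since $\min\{\varepsilon_t,1/t\}\ge t^{-2}$, the subtracted term is absorbed when $R$ exceeds a constant. If $t^2\varepsilon_t\to\infty$, it is negligible on every ball.

*Proof of Theorem 3.* Draw the parameter $\boldsymbol\theta$ from the density $\pi$ proportional to $(R^2-\|\boldsymbol\theta-\boldsymbol\theta_0\|^2)_+^2$, where $\boldsymbol\theta_0$ is the center of $\mathcal B$. This density is continuously differentiable, and $\mathbb E\|\nabla\ln\pi(\boldsymbol\theta)\|^2\le C/R^2$.

Let $\bar{\boldsymbol\theta}^t$ be the conditional mean of $\boldsymbol\theta$ given the observations up to time $t$, all link noises and $U$. By sufficiency, $\bar{\boldsymbol\theta}^t=\mathbb E[\boldsymbol\theta\mid\mathbf x_{\rm c}^t]$. Integration by parts gives

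$$\bar{\boldsymbol\theta}^t-\mathbf x_{\rm c}^t=\frac{\sigma^2_{\rm obs}}t\boldsymbol\Gamma^{-1}\,\mathbb E[\nabla\ln\pi(\boldsymbol\theta)\mid\mathbf x_{\rm c}^t],$$

so $\mathbb E\|\bar{\boldsymbol\theta}^t-\mathbf x_{\rm c}^t\|^2\le C/(Rt)^2$. Write $D_{t,i}=\mathbb E\|\mathbf x_i^t-\mathbf x_{\rm c}^t\|^2$. If $D_{t,i}$ is infinite, so is the Bayes risk of agent $i$. Otherwise, the agent's Bayes excess risk equals

$$\mathbb E\|\mathbf x_i^t-\boldsymbol\theta\|^2-\mathbb E\|\mathbf x_{\rm c}^t-\boldsymbol\theta\|^2=D_{t,i}+2\,\mathbb E\langle\mathbf x_i^t-\mathbf x_{\rm c}^t,\ \mathbf x_{\rm c}^t-\bar{\boldsymbol\theta}^t\rangle.$$

By Young's inequality, it lies between

$$\tfrac12D_{t,i}-\frac C{(Rt)^2}\qquad\text{and}\qquad\tfrac32D_{t,i}+\frac C{(Rt)^2}. \tag{15}$$

Part 1 follows from the lower bound in (15) and Theorem 1 with a random parameter.

For part 2, let the seed $U$ have density $\pi$ with $R=1$ and $\boldsymbol\theta_0=\mathbf 0$. The agents run (6) on the data $z_i^t+\mathbf h_i^\top U$ and obtain estimates $\tilde{\mathbf x}_i^t$. They output $\tilde{\mathbf x}_i^t-U$ and add $U$ to each received vector. This reproduces exactly the system of Theorem 2 with parameter $\boldsymbol\theta^*+U$. The risk at $\boldsymbol\theta^*$ is therefore the Bayes risk of (6) under $\pi$ centered at $\boldsymbol\theta^*$. The upper bound in (15), the uniformity in Theorem 2, and $t^{-2}\le\varepsilon_t$ complete the proof. □

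**Remark 1.** Suppose that the graph is directed and each arc has its own known noise law. Then mean square efficiency is attainable if and only if the arcs with infinite Fisher information form a strongly connected graph on $V$.

- If they do not, some nonempty proper subset $V'$ is entered only by arcs whose Fisher information is at most a finite number $\mathcal I_0>0$. Repeat the proof of Theorem 1 with $i\in V'$ and $\ell\notin V'$, modifying all arcs that enter $V'$ and replacing $\omega(\delta)$ by $\mathcal I_0\delta^2/8$.
- If they do, route along these arcs only and let $\omega$ be the minimum of their moduli, so that $t\varepsilon_t\to0$. In each block, repeat the $q$ slots once for each such arc, with an amplitude chosen for that arc. This multiplies the block lengths by a constant, and the proof of Theorem 2 applies.

## 4 Analytical examples

We first evaluate $\varepsilon_t$ for several noise laws, and then compare the optimal order with the recursion of [1].

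**Example 1.** The table lists the optimal order of the gap.

| Communication noise | $\omega(\delta)$ as $\delta\to0$ | $\varepsilon_t$ |
|---|---|---|
| Finite Fisher information (Gaussian, Laplace, Cauchy) | $\sim\mathcal I\delta^2/8$ | $\sim\sqrt{32/\mathcal I}\;t^{-1}$ |
| Triangular density | $\asymp\delta^2\ln(1/\delta)$ | $\asymp t^{-1}(\ln t)^{-1/2}$ |
| Uniform on $[-1,1]$ | $\delta/2$ | $3t^{-4/3}$ |
| Density of bounded variation with a jump | $\asymp\delta$ | $\asymp t^{-4/3}$ |
| Nonzero singular component | $\asymp1$ | $\asymp t^{-2}$ |

The first row is Lemma 1. It includes the density $(\beta-1)/(2(1+|w|)^\beta)$ used in [1], for which $\mathcal I=\beta^2(\beta-1)/(\beta+1)$. The second row comes from integrating $\delta^2/x$ over the distances $x\ge\delta$ from an endpoint of the support. For uniform noise, $\rho(\Phi,\Phi_a)=1-|a|/2$ when $|a|\le2$. In the fourth row, $H(a)^2\le\mathrm{TV}(\Phi,\Phi_a)=O(|a|)$, and an interval of length $|a|$ next to the jump gives the reverse bound.

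For the last row, suppose that $\Phi$ gives mass $\lambda>0$ to a Lebesgue null set. By Fubini's theorem, $\Phi_a$ gives this set no mass for almost every $a$. Hence $\omega(\delta)\ge1-\sqrt{1-\lambda}$ for all $\delta>0$.

Thus, uniform noise contaminated by a fixed fraction of Cauchy outliers has no mean, yet it permits efficiency with gap of order $t^{-4/3}$. Gaussian noise does not permit mean square efficiency, however small its positive variance.

**Example 2.** Take $M=1$, $\mathbf h_i=1$, standard Gaussian observation noise, and a $d$-regular graph with Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Consider the recursion of [1], under the assumptions of that paper, with nonlinearity $\Psi$, innovation gain $a>1/2$ and consensus gain $b>0$. Put

$$\varphi(x)=\int\Psi(x+w)\,d\Phi(w),\qquad\kappa=\frac{\int\Psi^2d\Phi}{\varphi'(0)^2},\qquad u=b\varphi'(0).$$

By the asymptotic normality theorem of [1], the average asymptotic variance per agent is $(1+\Delta)/N$, where

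$$\Delta=\frac{(a-1)^2+u^2d\kappa}{2a-1}+\sum_{i=2}^N\frac{a^2+u^2d\kappa}{2u\lambda_i+2a-1}.$$

The centralized value is $1/N$. If $a>2$, then $\Delta\ge1/3$. Otherwise,

$$\Delta\ge\frac{u^2d\kappa}3+\frac1{8u\lambda_2+12}.$$

Considering $u\ge\kappa^{-1/3}$ and $u<\kappa^{-1/3}$ separately gives $\Delta\ge c\min\{1,\kappa^{1/3}\}$.

If $\mathcal I<\infty$, inequality (16) below with $\psi=\Psi$, together with Lemma 1(2), gives $\kappa\ge1/\mathcal I$. Therefore, for $1\le\mathcal I<\infty$,

$$\Delta\ge c\,\mathcal I^{-1/3}\quad\text{for all admissible }\Psi,a,b.$$

Theorem 3 attains a normalized excess risk of order $\mathcal I^{-1/2}$. For Gaussian link noise with a small standard deviation $\sigma$, the unavoidable loss is thus of order $\sigma$, while every tuning of the recursion loses at least a constant times $\sigma^{2/3}$.

## 5 Conclusion

We determined how closely agents that exchange only their estimates can follow the centralized least squares estimator. For a fixed connected network, i.i.d. observation noise with a moment of order $p>2$, and any known law of i.i.d. link noise, the optimal mean square gap has order $\varepsilon_t$. Mean square efficiency is attainable exactly when the link noise has infinite Fisher information.

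We did not optimize the dependence of the constants on the network, and for $\mathcal I<1$ our bounds match in $t$ but not in $\mathcal I$. The proposed estimator needs to know $\Phi$, and its decoder has growing memory and exponential complexity. Whether a simple recursion, or an estimator that does not know $\Phi$, can attain the same order remains open.

## Supplementary material

### A. Two results from the literature

**Tree codes [14].** For every finite alphabet $\mathcal S$, there are an integer $q$ and a map $T:\bigcup_{b\ge1}\mathcal S^b\to\{1,\dots,q\}$ with the following property. If $s,s'\in\mathcal S^b$ first differ at position $k$, then $T(s_1,\dots,s_u)\ne T(s'_1,\dots,s'_u)$ for at least $(b-k+1)/2$ indices $u\in\{k,\dots,b\}$.

The number of labels in [14] does not depend on the depth, so the infinite version follows from the finite ones by König's lemma. We may take $q\ge3$ by adding unused labels.

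**Fisher information [17, Section 4.4, Theorem 4.2].** For every law $\Phi$ on $\mathbb R$,

$$\mathcal I=\sup_\psi\frac{(\int\psi'\,d\Phi)^2}{\int\psi^2\,d\Phi},$$

where $\psi$ ranges over the compactly supported $C^1$ functions with $\int\psi^2d\Phi>0$. The identity includes the case $\mathcal I=\infty$.

### B. Proof of Lemma 1

**Part 1.** The Hellinger distance is a metric that is invariant under a common shift, so $H$ is even and subadditive. No probability law is invariant under a nonzero shift, so $\omega(\delta)>0$. For $a\ne0$, take $k=\lceil|a|/\delta\rceil$. Then

$$H(a)\le kH(a/k)\le(1+|a|/\delta)\sqrt{\omega(\delta)},$$

and squaring gives the claim.

**Part 2.** If $\mathcal I<\infty$, the function $g=\sqrt f$ has a weak derivative with $\int(g')^2=\mathcal I/4$. Hence

$$2H(a)^2=\int\big(g(w-a)-g(w)\big)^2dw\le a^2\mathcal I/4.$$

Conversely, for any $\Phi$, the Cauchy–Schwarz inequality gives

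$$\Big|\int\psi\,d\Phi_a-\int\psi\,d\Phi\Big|\le\sqrt2\,H(a)\big(\|\psi\|_{L^2(\Phi_a)}+\|\psi\|_{L^2(\Phi)}\big). \tag{16}$$

Take $\psi$ as in Supplementary material A, divide by $|a|$, and let $a\to0$. This yields

$$\frac{(\int\psi'd\Phi)^2}{\int\psi^2d\Phi}\le8\liminf_{a\to0}\frac{H(a)^2}{a^2}.$$

Taking the supremum over $\psi$ proves the limit, including when $\mathcal I=\infty$.

**Part 3.** This follows from (2), from the identity $t^2\varepsilon_t=\inf_\delta\{t^2\delta^2+1/\omega(\delta)\}$, and from $\omega\le1$.

**Part 4.** Substituting $\delta^2=u/t$ gives

$$t\varepsilon_t=\inf_{u>0}\Big\{u+\frac1{t\,\omega(\sqrt{u/t})}\Big\}.$$

By part 2, the expression in braces is at least $u+8/(\mathcal Iu)$, and it converges to this value for each fixed $u$. The infimum of this value over $u$ is $\sqrt{32/\mathcal I}$. □

### C. Proof of Lemma 3

Let $Q'$ have the same initial law as $P$. At step $r$, let it use the kernel $Q_r$ if $g_1+\dots+g_r\le\eta$, and the kernel $P_r$ otherwise.

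Consider a history $(X_0,\dots,X_{r-1})$ with $u=g_1+\dots+g_{r-1}\le\eta$. We show by backward induction on $r$ that the conditional laws of the remaining variables under $P$ and $Q'$ have affinity at least $1-(\eta-u)$. If no variables remain, or if $u+g_r>\eta$, the two laws coincide. Otherwise, the induction hypothesis bounds their affinity from below by

$$(1-g_r)\big(1-(\eta-u-g_r)\big)\ge1-(\eta-u).$$

Thus $\rho(P,Q')\ge1-\eta$, and so $\mathrm{TV}(P,Q')\le\sqrt{2\eta}$.

The laws $Q$ and $Q'$ can be coupled so that the two sequences agree unless $\sum_rg_r>\eta$ along the $Q'$ sequence. Therefore

$$\mathrm{TV}(Q,Q')\le Q'\Big(\sum_rg_r>\eta\Big)\le\sqrt{2\eta}+\eta^{-1}\mathbb E_P\sum_rg_r.$$

The triangle inequality completes the proof. □
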